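\documentclass{article}

\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\opnorm}[1]{\|#1\|_{op}}
\newcommand{\KL}[2]{\operatorname{D_{KL}}(#1\|#2)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\PI}{PI}
\DeclareMathOperator{\LSI}{LSI}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{auxiliary}[definition]{Auxiliary Result}
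\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem*{remark}{Remark}

\title{McDiarmid's Inequality for Quantized Log-Concave Vectors \\ without Smoothness or Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how dependence affects bounded-difference functions of a quantized log-concave random vector $X$, such as $\sign(X)$. Up to universal factors, their largest possible variance is an explicit functional of the correlation matrix $R$, which is at most $\opnorm{R}$ times its value under independence. For every Gaussian vector, singular or not, these functions satisfy McDiarmid's inequality with its classical constant and the single extra factor $\opnorm{R}$. For log-concave vectors with a log-Sobolev inequality we prove sub-Gaussian tails without any smoothness of the density. For all log-concave vectors we obtain exponential tails, which is optimal. The statements for all log-concave vectors use the recent solution of the Kannan--Lov\'asz--Simonovits problem. Earlier bounds, based on approximate tensorization of entropy or on covariance splitting, depend on a condition number and say nothing about singular Gaussians or general convex bodies. Our results answer, for quantized statistics, a question of \citet{roth} about the right measure of dependence. We also show that the restriction to such statistics cannot be dropped.
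\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Many statistics see a continuous random vector only through thresholds. One-bit measurements, activation patterns of neural networks, rounded solutions of semidefinite programs and random graphs with latent edge weights all have this form. They are discontinuous, so Euclidean Lipschitz concentration does not apply to them directly. Under independence one uses the inequality of \citet{mcdiarmid} instead. Say that $f$ has \emph{bounded differences} with constants $c=(c_1,\dots,c_n)$ if changing its $i$-th argument changes its value by at most $c_i$. For $X$ with independent entries, the bound
\begin{align}
    \P\left(|f(X)-\E f(X)|\geq t\right)\leq 2\exp\left(-\frac{2t^2}{\kappa |c|^2}\right) \label{eq:mcd}
\end{align}
then holds with $\kappa=1$.

\citet{roth} advocates approximate tensorization of entropy (ATE) as the way to extend \eqref{eq:mcd} to dependent entries. Using the ATE of \citet{alz}, he obtains $\kappa=\beta/\alpha$ for $\alpha$-strongly log-concave and $\beta$-log-smooth measures. For Gaussians with covariance $\Sigma$ he obtains
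\begin{align*}
    \kappa^\star(\Sigma):=\lambda_{\max}\left(\diag(\Sigma^{-1})^{1/2}\,\Sigma\,\diag(\Sigma^{-1})^{1/2}\right).
\end{align*}
This constant diverges as soon as a single entry is nearly determined by the others. Likewise, the uniform measure on a convex body has no finite smoothness constant. In contrast, the bounds of \citet{bg} for empirical distribution functions involve only $\rho M^2$, where $\rho$ is a log-Sobolev constant and $M$ bounds the average marginal density. Their price is a fluctuation scale of $n^{2/3}$ instead of $\sqrt n$ for threshold counts. Roth closes his paper by asking whether the mismatch between $\kappa^\star$ and $\rho M^2$ comes from the proofs, or whether ATE misses a better description of dependence. We therefore ask:
\begin{center}
    \textit{Which feature of a dependent random vector governs \\ the concentration of its quantized statistics?}
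\end{center}

We answer this for all log-concave vectors and the following class of functions.

\begin{definition}[Monotone Bounded Differences]\label{def:mbd}
A function $f:\R^n\to\R$ has monotone bounded differences with constants $c\in[0,\infty)^n$ if there are nondecreasing $g_1,\dots,g_n:\R\to[0,1]$ such that
\begin{align*}
    |f(x)-f(y)|\leq\sum_{i=1}^n c_i\,|g_i(x_i)-g_i(y_i)|\quad\text{for all }x,y\in\R^n.
\end{align*}
\end{definition}

The main example is $f(x)=h(\ind{x_1>t_1},\dots,\ind{x_n>t_n})$, where the thresholds are arbitrary and $h:\{0,1\}^n\to\R$ is \emph{any} function with bounded differences $c$. All three applications in \citet{roth} apply \eqref{eq:mcd} to such functions. The definition also covers multi-level quantizers. Dependence will be measured as follows.

\begin{definition}[Correlation Functional]
For a correlation matrix $R\in\R^{n\times n}$ and $c\in[0,\infty)^n$, let
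\begin{align*}
    \Psi(R,c):=\inf\Big\{\sum_{i=1}^n d_ic_i^2 \;:\; R\preceq\diag(d_1,\dots,d_n)\Big\}.
\end{align*}
In particular, $|c|^2\leq\Psi(R,c)\leq\opnorm{R}|c|^2$.
\end{definition}

\begin{theorem}[McDiarmid's Inequality for Quantized Log-Concave Vectors]\label{thm:main}
There is a universal constant $C$ with the following property. Let $X\in\R^n$ be log-concave, possibly supported on a proper affine subspace, with variances $\sigma_i^2>0$ and correlation matrix $R$. Let $f$ have monotone bounded differences with constants $c\neq0$, and let $t>0$.
\begin{enumerate}
    \item[(i)] If $X$ is Gaussian, then
    \begin{align*}
        \P\left(|f(X)-\E f(X)|\geq t\right)\leq 2\exp\left(-\frac{2t^2}{\Psi(R,c)}\right).
    \end{align*}
    \item[(ii)] If $X$ satisfies a log-Sobolev inequality with constant $\rho$, then
    \begin{align*}
        \P\left(|f(X)-\E f(X)|\geq t\right)\leq 2\exp\left(-\frac{t^2}{C\rho\sum_{i}c_i^2/\sigma_i^2}\right).
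    \end{align*}
    \item[(iii)] Without further assumptions,
    \begin{align*}
        \P\left(|f(X)-\E f(X)|\geq t\right)\leq 2\exp\left(-\frac{t}{C\sqrt{\Psi(R,c)}}\right).
    \end{align*}
    \item[(iv)] For each $X$ and $c$, the supremum of $\Var f(X)$ over all such $f$ lies between $\Psi(R,c)/C$ and $C\Psi(R,c)$. For Gaussian $X$ it lies between $\Psi(R,c)/\pi^2$ and $\Psi(R,c)/4$.
\end{enumerate}
\end{theorem}

Part (i) gives \eqref{eq:mcd} with $\kappa=\opnorm{R}$, which never exceeds $\kappa^\star(\Sigma)$. Part (ii) applies to every $\alpha$-strongly log-concave measure with $\rho=1/\alpha$. For identical marginals it has both the $\sqrt n$ scale of Roth and the constant $\rho M^2$ of Bobkov and G\"otze. Part (iv) says that $\Psi$ is the correct quantity for each individual distribution.

\begin{remark}
Part (iii) and the non-Gaussian case of (iv) use the dimension-free Poincar\'e inequality conjectured by Kannan, Lov\'asz and Simonovits (KLS), whose proofs appeared recently as preprints \citep{bkl,bk}. With the published estimate of \citet{klartag23} in its place, they hold up to a factor $\log(en)$ in $\Psi$. Parts (i) and (ii) and Theorem \ref{thm:arr} below do not use KLS.
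\end{remark}

The closest earlier inequalities for nonlinear $f$ are those of \citet{roth} and \citet{zv}. The latter extend a covariance splitting argument of \citet{barber} and pay the condition number of $\Sigma$. Both cover all functions with bounded differences, and Example \ref{ex:trig} shows that $\opnorm{R}$ does not suffice for this larger class. For \emph{sums} of functions of single Gaussian coordinates, part (i) already follows from Hoeffding's lemma and the H\"older-type inequality of \citet{cdp}, a form of the Brascamp--Lieb inequality. For unconditional log-concave vectors, \citet[Corollary 9.2]{bmm} treat certain sums of bounded smooth functions of the coordinates. Nonlinear statistics are not covered by these two results.

Our Gaussian proof follows the transportation method of \citet{marton}. It starts from the entropy identity behind the transport inequality of \citet{talagrand}, in the form for Brenier maps used by \citet{cordero}. The Jacobian term of this identity is what controls how often the map crosses a hyperplane. The proof for log-concave measures is different. It draws on the needle decomposition of \citet{klartag17}, the $L^2$ duality method of \citet{cfm}, and the stochastic localization of \citet{eldan} in the Gaussian channel form of \citet{em}. We use the first to prove a dimension-free trace inequality on hyperplanes. We use the last to show that the optimal sub-Gaussian constant $A$ obeys $A\leq A/2+C$.

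\subsection{Organization}

Section \ref{sec:gauss} proves part (i) of Theorem \ref{thm:main}, and Section \ref{sec:lc} proves parts (ii) and (iii). Section \ref{sec:opt} proves part (iv) and gives two examples that delimit the theorem. Applications follow in Section \ref{sec:app} and a discussion in Section \ref{sec:conc}. The appendix compares the dependence constants and states the external results we use.

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $d_H$ for the Hamming distance and $W_2$ for the quadratic Wasserstein distance. The $L^p$ norm and the standard deviation under the measure at hand are $\|\cdot\|_p$ and $\sd$. The standard Gaussian measure on $\R^m$ is $\gamma_m$, and $T_\#\mu$ is the image of $\mu$ under $T$. A measure $\mu$ satisfies $\PI(\rho)$ if $\Var_\mu g\leq\rho\,\E_\mu|\nabla g|^2$, and $\LSI(\rho)$ if $\operatorname{Ent}_\mu(g^2)\leq2\rho\,\E_\mu|\nabla g|^2$, for all locally Lipschitz $g$. A log-concave measure on $\R^m$ is called \emph{regular} if its density is smooth and everywhere positive. The letter $C$ denotes positive universal constants that may change between occurrences.

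A standardized log-concave vector with correlation matrix $R$ of rank $m$ can be written as $X_i=a_i\T\xi$. Here $\xi\in\R^m$ is log-concave and isotropic, that is, centered with identity covariance, and the $a_i$ are unit vectors with Gram matrix $R$. Since a matrix and its transpose have the same operator norm, for positive $d_i$ we have
\begin{align}
    R\preceq\diag(d_1,\dots,d_n)\quad\Longleftrightarrow\quad\sum_{i=1}^n\frac{a_ia_i\T}{d_i}\preceq I_m. \label{eq:frame}
\end{align}

\section{Gaussian Vectors}\label{sec:gauss}

\subsection{McDiarmid's via the Brenier Map}

The transportation method asks for a coupling under which few quantized coordinates disagree. The coupling that is optimal for the Euclidean cost turns out to have this property, for all thresholds at once.

\begin{theorem}[Hyperplane Crossings of the Brenier Map]\label{thm:cross}
Let $a_1,\dots,a_n\in\R^m$ be unit vectors and $d_i>0$ with $\sum_i a_ia_i\T/d_i\preceq I_m$. Let $d\nu/d\gamma_m$ be smooth and bounded between two positive constants. Let $T$ be the Brenier map from $\gamma_m$ to $\nu$ and $\xi\sim\gamma_m$. For a half-line $J\subset\R$, let $P_i(J)$ be the probability that exactly one of $a_i\T\xi$ and $a_i\T T(\xi)$ lies in $J$. Then there are $K_i\geq0$ with $\sum_iK_i/d_i\leq\KL{\nu}{\gamma_m}$ such that, for all $J$ and all $\theta\geq0$,
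\begin{align*}
    P_i(J)\leq\sqrt{K_i/2}\qquad\text{and}\qquad \theta P_i(J)\leq K_i+\gamma_1(J)(e^\theta-1-\theta).
\end{align*}
\end{theorem}

\begin{proof}
By Auxiliary Result \ref{aux:brenier}, $T$ is $C^1$ and $DT$ is symmetric positive definite. Put $w(x):=T(x)-x$ and $\Lambda(z):=z-1-\log z\geq0$, and define
\begin{align*}
    K_i:=\E\left[\tfrac12(a_i\T w(\xi))^2+\Lambda(a_i\T DT(\xi)a_i)\right].
\end{align*}
Since $\Lambda$ is convex, the spectral theorem gives $\Lambda(a_i\T DTa_i)\leq a_i\T\Lambda(DT)a_i$. The matrix $\Lambda(DT)$ is positive semidefinite. Hence the assumption on the $a_i$ and Lemma \ref{lem:entropy} below yield
\begin{align*}
    \sum_{i=1}^n\frac{K_i}{d_i}\leq\E\left[\tfrac12|w|^2+\tr\Lambda(DT)\right]=\KL{\nu}{\gamma_m}.
\end{align*}

Fix $i$ and write $\xi=y+sa_i$, where $y\perp a_i$ and $s\sim\gamma_1$ are independent. The function $\tau_y(s):=a_i\T T(y+sa_i)$ has derivative $a_i\T DTa_i>0$, and it lies in $L^2(\gamma_1)$ for almost every $y$. Also $\tau_y(s)-s=a_i\T w$. By Lemma \ref{lem:entropy} in dimension one,
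\begin{align*}
    k(y):=\KL{(\tau_y)_\#\gamma_1}{\gamma_1}\quad\text{satisfies}\quad\E k(y)=K_i.
\end{align*}
As $\tau_y$ is increasing, one of the sets $J$ and $\tau_y^{-1}(J)$ contains the other. The conditional probability of a disagreement given $y$ is therefore \emph{equal} to
\begin{align*}
    \delta(y):=\left|(\tau_y)_\#\gamma_1(J)-\gamma_1(J)\right|.
\end{align*}
Pinsker's inequality gives $\delta(y)\leq\sqrt{k(y)/2}$, and the first claim follows from Jensen's inequality. For the second, let $p=\gamma_1(J)$. Both functions $g=\pm\theta(\mathbf 1_J-p)$ satisfy $\log\E_{\gamma_1}e^g\leq p(e^\theta-1-\theta)$. The entropy inequality \eqref{eq:dv} thus gives $\theta\delta(y)\leq k(y)+p(e^\theta-1-\theta)$, and we average over $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Definition \ref{def:mbd} is unaffected by standardizing the coordinates. So let $X_i=a_i\T\xi$ with $\xi\sim\gamma_m$, and write $f(X)=F(\xi)$ with $F$ bounded. Fix $d$ as in \eqref{eq:frame} and put $v:=\sum_id_ic_i^2$. We have
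\begin{align*}
    |g_i(x)-g_i(x')|=\int_0^1\left|\ind{g_i(x)>u}-\ind{g_i(x')>u}\right|du,
\end{align*}
and each set $\{g_i>u\}$ is a half-line, empty or all of $\R$. For $\nu$ as in Theorem \ref{thm:cross}, Cauchy--Schwarz therefore gives
\begin{align}
    \E_\nu F-\E F\leq\sum_{i=1}^nc_i\sqrt{K_i/2}\leq\sqrt{v\,\KL{\nu}{\gamma_m}/2}. \label{eq:gausstransport}
\end{align}
Let $\lambda>0$. Apply this to $d\nu\propto e^{\lambda F_k}d\gamma_m$, where the $F_k$ are smooth, uniformly bounded and converge to $F$ almost everywhere. By dominated convergence, \eqref{eq:gausstransport} also holds for $d\nu\propto e^{\lambda F}d\gamma_m$. For this measure,
\begin{align}
    \log\E e^{\lambda(F-\E F)}=\lambda(\E_\nu F-\E F)-\KL{\nu}{\gamma_m}\leq\sup_{K\geq0}\left(\lambda\sqrt{vK/2}-K\right)=\frac{\lambda^2v}{8}. \label{eq:mgf}
\end{align}
Take the infimum over $d$ and apply the Chernoff bound to $F$ and $-F$.
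\end{proof}

\subsection{The Entropy Identity}

It remains to justify the identity used twice above. It is known \citep{talagrand,cordero}, and we include the short computation.

\begin{lemma}[Entropy of a Monotone Image]\label{lem:entropy}
Let $T:\R^m\to\R^m$ be $C^1$ with symmetric positive definite derivative and $|T|\in L^2(\gamma_m)$. With $w(x)=T(x)-x$,
\begin{align*}
    \KL{T_\#\gamma_m}{\gamma_m}=\E_{\gamma_m}\left[\tfrac12|w|^2+\tr\Lambda(DT)\right].
\end{align*}
\end{lemma}

\begin{proof}
The map $T$ is injective. By change of variables, the logarithm of $dT_\#\gamma_m/d\gamma_m$ at $T(x)$ equals $\frac12|w|^2+x\T w-\log\det DT$. It suffices to show $\E\tr DT=\E[x\T T]<\infty$, since then $\E[x\T w]=\E\tr(DT-I_m)$. Let $\zeta_k\uparrow1$ be smooth nonnegative cutoffs with compact support and $|\nabla\zeta_k|\leq1/k$. Integration by parts gives $\E[\zeta_k\tr DT]=\E[\zeta_kx\T T]-\E[\nabla\zeta_k\T T]$. Now let $k\to\infty$, using monotone convergence on the left.
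\end{proof}

\section{Log-Concave Vectors}\label{sec:lc}

The Gaussian proof used that $a_i\T\xi$ has unit variance on every line parallel to $a_i$. This has no analogue for a convex body, whose chords in a given direction can be very short. Our substitute is an argument across scales, for which the following formulation is convenient.

\begin{definition}[Arrangement Statistic]
Let $\ell_i(x)=a_i\T x-t_i$, $i=1,\dots,N$, be nonconstant affine functions on $\R^m$ with $\sum_ia_ia_i\T\preceq I_m$. An arrangement statistic is a function
\begin{align*}
    f(x)=h(\ind{\ell_1(x)>0},\dots,\ind{\ell_N(x)>0}),
\end{align*}
where $h:\{0,1\}^N\to\R$ has bounded differences $c$. For a log-concave measure $\mu$ with a density, let
\begin{align*}
    S(\mu):=\sum_{i=1}^N\frac{c_i^2}{\E_\mu\ell_i^2}.
\end{align*}
\end{definition}

\begin{theorem}[Concentration on Hyperplane Arrangements]\label{thm:arr}
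Let $\mu$ be a log-concave measure with a density on $\R^m$, let $f$ be an arrangement statistic with $c\neq 0$, and let $t>0$. Then
\begin{align*}
    \mu\left(|f-\E_\mu f|\geq t\sqrt{\rho S(\mu)}\right)\leq
    \begin{cases}
        2e^{-t^2/C}&\text{if $\mu$ satisfies $\LSI(\rho)$},\\
        2e^{-t/C}&\text{if $\mu$ satisfies $\PI(\rho)$}.
    \end{cases}
\end{align*}
\end{theorem}

Dilating $\mu$ and the $t_i$ by a common factor leaves $\rho S(\mu)$ unchanged. We can therefore normalize $\rho=1$ whenever convenient.

\subsection{A Trace Inequality via Needles}

We first show that a function with small gradient cannot put much of its mass in a thin slab. We begin on the line.

\begin{lemma}[One-Dimensional Trace Inequality]\label{lem:oned}
Let $U\in\R$ be log-concave with median $u_0$ and standard deviation $\sigma\geq0$. For $\ell$ affine, $g\geq0$ locally Lipschitz and $\eta>0$,
\begin{align*}
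    \|\ell(U)\|_2\;\E\left[g(U)\ind{|\ell(U)|\leq\eta}\right]\leq C\eta\;\E\left[g(U)+(\sigma+|U-u_0|)\,|g'(U)|\right].
\end{align*}
\end{lemma}

\begin{remark}
The choice $g=1$ gives a universal $C_0$ such that every log-concave $Y\in\R$ with $\E Y^2=1$ satisfies
\begin{align}
    \P(|Y|\leq\eta)\leq C_0\eta. \label{eq:smallball}
\end{align}
\end{remark}

\begin{proof}
The claim is immediate if $\sigma=0$ or $\|\ell(U)\|_2=0$. So normalize $u_0=0$ and $\sigma=\|\ell(U)\|_2=1$, and let $q$ be the density of $U$. For $0\leq z\leq x$, log-concavity gives $q(x)q(0)\leq q(z)q(x-z)$. With Auxiliary Result \ref{aux:oned} we get $q(x)\leq Cq(z)e^{-(x-z)/C}$, and so
\begin{align}
    \P(U>z)\leq Cq(z)\qquad\text{and}\qquad\sup_{x\geq z}\,(1+x)q(x)\leq C(1+z)q(z). \label{eq:tails}
\end{align}
We claim that
\begin{align}
    \P(U>z,\ |\ell(U)|\leq\eta)\leq C\eta(1+z)q(z)\quad\text{for all }z\geq0. \label{eq:slabtail}
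\end{align}
For $\eta>1/2$ this follows from the first bound in \eqref{eq:tails}. Let $\eta\leq1/2$ and write $\ell(x)=\alpha+\beta x$. Since $\E U^2\leq2$, we have $1\leq|\alpha|+\sqrt2|\beta|$. Any $x$ with $|\ell(x)|\leq\eta$ satisfies $|\alpha|\leq1/2+|\beta x|$, and thus $1\leq3|\beta|(1+|x|)$. The interval $\{|\ell|\leq\eta\}$ therefore has length at most $6\eta(1+|x|)$ for each of its points $x$. Now \eqref{eq:slabtail} follows from the second bound in \eqref{eq:tails}. The same estimates hold on the negative half-line.

Bound $g(x)$ by $g(0)$ plus the integral of $|g'|$ between $0$ and $x$. Fubini's theorem and \eqref{eq:slabtail}, also used at $z=0$, give
\begin{align*}
    \E\left[g(U)\ind{|\ell(U)|\leq\eta}\right]\leq C\eta\,g(0)+C\eta\int_\R|g'(z)|(1+|z|)q(z)\,dz.
\end{align*}
Bounding $g(0)$ by $g(x)$ plus the same integral and using \eqref{eq:tails} gives $g(0)\leq\E g(U)+C\,\E|g'(U)|$.
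\end{proof}

\begin{lemma}[Dimension-Free Trace Inequality]\label{lem:trace}
Let $\mu$ be regular, log-concave and satisfy $\PI(1)$. Let $\ell$ be affine with $\|\ell\|_2=1$. For every smooth bounded $v:\R^m\to\R$ and $\eta>0$,
\begin{align*}
    \E_\mu\left[|v|\,\ind{|\ell|\leq\eta}\right]\leq C\eta\left(\|v\|_1+\|\nabla v\|_{4/3}\right).
\end{align*}
\end{lemma}

\begin{remark}
We decompose $\mu$ into needles on which the left hand side has the same value. It then suffices that a fixed fraction of them is short and not too close to $\{\ell=0\}$. Finding short needles through the guiding function is an idea of \citet{klartag17}.
\end{remark}

\begin{proof}
Call the left hand side $Q$ and apply Auxiliary Result \ref{aux:needle} to $|v|\ind{|\ell|\leq\eta}-Q$. We obtain $\mu=\int\mu_I\,d\pi(I)$ and a $1$-Lipschitz function $\varphi$, which we center. The Poincar\'e inequality applied to $\varphi$ and $\varphi^2$ gives $\E\varphi^2\leq1$ and $\E\varphi^4\leq5$.

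Write $\E_I$ for expectation under $\mu_I$ and let $b:=1/(8C_0)$. Call $I$ \emph{good} if $\E_I\varphi^2\leq3$ and $\E_I\ell^2\geq b^2$. The first condition fails with $\pi$-probability at most $1/3$. If the second fails, then $\mu_I(|\ell|\leq2b)\geq3/4$, whereas $\mu(|\ell|\leq2b)\leq1/4$ by \eqref{eq:smallball}. So it also fails with probability at most $1/3$, and the good needles have mass at least $1/3$.

On each needle $\varphi$ is an arclength coordinate. On a good needle its standard deviation is at most $\sqrt3$ and its median is at most $\sqrt6$ in absolute value. Lemma \ref{lem:oned} then yields
\begin{align*}
    bQ=b\,\E_I\left[|v|\ind{|\ell|\leq\eta}\right]\leq C\eta\,\E_I\left[|v|+(5+|\varphi|)|\nabla v|\right].
\end{align*}
Integrate over the good needles, enlarge the integral on the right to all needles, and apply H\"older's inequality with exponents $4$ and $4/3$.
\end{proof}

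\subsection{Variance Bound from the Trace Inequality}

\begin{lemma}[Variance of Arrangement Statistics]\label{lem:var}
If $\mu$ is regular, log-concave and satisfies $\PI(\rho)$, then $\Var_\mu f\leq C\rho S(\mu)$ for every arrangement statistic $f$.
\end{lemma}

\begin{proof}
Let $\rho=1$. Write the density as $e^{-V}$ and set $L:=\Delta-\nabla V\cdot\nabla$. For $u\in C_c^\infty(\R^m)$, Auxiliary Result \ref{aux:functional}(d) gives
\begin{align*}
    \E|\nabla u|^2\leq\|Lu\|_2^2\qquad\text{and}\qquad\E\|\nabla^2u\|_F^2\leq\|Lu\|_2^2.
\end{align*}
Extend $h$ multilinearly to $[0,1]^N$, so that $|\partial_ih|\leq c_i$. Define a Lipschitz function $f_\eta$ by replacing each $\ind{\ell_i>0}$ with the ramp that rises linearly from $0$ to $1$ as $\ell_i$ runs through $[-\eta,\eta]$. We integrate by parts and apply Lemma \ref{lem:trace} to $v=a_i\T\nabla u$:
\begin{align*}
    |\E[f_\eta Lu]|=|\E[\nabla f_\eta\T\nabla u]|
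    &\leq\sum_{i=1}^N\frac{c_i}{2\eta}\,\E\left[|a_i\T\nabla u|\,\ind{|\ell_i|\leq\eta}\right]\\
    &\leq C\sum_{i=1}^N\frac{c_i}{\|\ell_i\|_2}\left(\|a_i\T\nabla u\|_2+\|\nabla^2u\,a_i\|_2\right)\leq C\sqrt{S(\mu)}\,\|Lu\|_2.
\end{align*}
The last step uses Cauchy--Schwarz and $\sum_ia_ia_i\T\preceq I_m$. Let $\eta\to0$. The functions $Lu$ are dense among centered functions in $L^2(\mu)$, which proves the claim.
\end{proof}

\subsection{Gaussian Localization}

In this subsection $\mu$ is regular, log-concave and satisfies $\PI(1)$. Fix $s\in(0,1]$ and let $Z:=\xi+sG$, with $\xi\sim\mu$ and $G\sim\gamma_m$ independent. The conditional law of $\xi$ given $Z=z$ is
\begin{align*}
    d\mu_z(x)\propto\exp\left(-\frac{|x-z|^2}{2s^2}\right)d\mu(x).
\end{align*}
It is regular and $s^{-2}$-strongly log-concave, so it satisfies $\LSI(s^2)$ and $\PI(s^2)$. We use the subscript $z$ for quantities computed under $\mu_z$. Since $\Cov_z(\xi)\preceq s^2I_m$, any $g$ of polynomial growth satisfies
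\begin{align}
    |\nabla_z\E_zg|=s^{-2}|\Cov_z(g,\xi)|\leq s^{-1}\sd_z(g). \label{eq:grad}
\end{align}
Put $r_i(z):=(\E_z\ell_i^2)^{1/2}$, so that $S(\mu_z)=\sum_ic_i^2/r_i(z)^2$. The variance bound of Lemma \ref{lem:var} for $\mu_z$ is $Cs^2S(\mu_z)$. The next lemma shows that on average this tends to zero with $s$.

\begin{lemma}[Contraction under Localization]\label{lem:contract}
We have $\E S(\mu_Z)\leq Cs^{-4/3}S(\mu)$.
\end{lemma}

\begin{proof}
It suffices to show $\E r(Z)^{-2}\leq Cs^{-4/3}$ when $r(z)^2=\E_z\ell^2$ and $\E_\mu\ell^2=1$. Fix $x>0$ and let
\begin{align*}
    p:=\P(r(Z)\leq x)\qquad\text{and}\qquad v(y):=\P(r(y+sG)\leq x).
\end{align*}
Then $v$ is smooth and $\E_\mu v=p$. If $r(z)\leq x$, then $\mu_z(|\ell|\leq2x)\geq3/4$. Consequently,
\begin{align}
    \tfrac34\,p\leq\P\left(r(Z)\leq x,\ |\ell(\xi)|\leq2x\right)=\E_\mu\left[v\,\ind{|\ell|\leq2x}\right]. \label{eq:posterior}
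\end{align}
Since $v\leq1$, \eqref{eq:smallball} gives $p\leq Cx$. For a second bound, note that $\nabla v(y)=s^{-1}\E[G\,\ind{r(y+sG)\leq x}]$. H\"older's inequality in each unit direction gives $|\nabla v|\leq Cs^{-1}v^{3/4}$, so $\|\nabla v\|_{4/3}\leq Cs^{-1}p^{3/4}$. By Lemma \ref{lem:trace} and \eqref{eq:posterior}, $p\leq C(x/s)p^{3/4}$. Altogether $p\leq C\min\{x,(x/s)^4\}$. Splitting the integral at $x=s^{4/3}$, we conclude that
\begin{align*}
    \E r(Z)^{-2}=\int_0^\infty2x^{-3}\,\P(r(Z)\leq x)\,dx\leq Cs^{-4/3}. &\qedhere
\end{align*}
\end{proof}

Tail bounds also involve atypical $z$, at which some $r_i(z)$ may be tiny. We handle these indices by freezing their bits. For $B\subseteq\{1,\dots,N\}$, let $f^B$ be the arrangement statistic obtained by setting the arguments of $h$ indexed by $B$ to zero. Its constants vanish on $B$, and $|f-f^B|\leq\sum_{i\in B}c_i$.

\begin{lemma}[Comparison of Localized Measures]\label{lem:freeze}
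For any $z,z'\in\R^m$ there is a set $B$ such that
\begin{align*}
    \sum_{i\notin B}\frac{c_i^2}{r_i(z)^2}\leq4S(\mu_{z'})\qquad\text{and}\qquad
    \sum_{i\in B}c_i+\left|\E_zf^B-\E_{z'}f^B\right|\leq C\sqrt{S(\mu_{z'})}\,|z-z'|.
\end{align*}
\end{lemma}

\begin{remark}
Both bounds involve $S$ only at $z'$. We will take $z'$ typical for $\mu$, while $z$ is arbitrary.
\end{remark}

\begin{proof}
We first show that $y\mapsto(r_1(y),\dots,r_N(y))$ is $1$-Lipschitz for the Euclidean norms. Fix $y_0$ and a unit vector $b\in\R^N$, and let $g:=\sum_ib_i\ell_i^2/(2r_i(y_0))$. The functions $\sum_ib_ir_i(y)$ and $\E_yg$ have the same gradient at $y_0$. Moreover,
\begin{align*}
    \Var_{y_0}g\leq s^2\,\E_{y_0}\Big|\sum_i\frac{b_i\ell_i}{r_i(y_0)}a_i\Big|^2\leq s^2\sum_i\frac{b_i^2\,\E_{y_0}\ell_i^2}{r_i(y_0)^2}=s^2.
\end{align*}
By \eqref{eq:grad} this gradient has norm at most one, as claimed.

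Let $z_\tau:=z'+\tau(z-z')$. Let $B$ consist of all $i$ such that $r_i(z_\tau)<r_i(z')/2$ for some $\tau\in[0,1]$. By Cauchy--Schwarz and the Lipschitz bound,
\begin{align*}
    \sum_{i\in B}c_i\leq2\int_0^1\sum_{i=1}^N\frac{c_i}{r_i(z')}\Big|\frac{d}{d\tau}r_i(z_\tau)\Big|\,d\tau\leq2\sqrt{S(\mu_{z'})}\,|z-z'|.
\end{align*}
By the choice of $B$, we have $\sum_{i\notin B}c_i^2/r_i(z_\tau)^2\leq4S(\mu_{z'})$ for every $\tau$. Lemma \ref{lem:var} thus gives $\sd_{z_\tau}(f^B)\leq Cs\sqrt{S(\mu_{z'})}$. Integrating \eqref{eq:grad} along the segment completes the proof.
\end{proof}

\subsection{Tail Bounds via Self-Improvement}

\begin{proof}[Proof of Theorem \ref{thm:arr}]
Convolution with $\mathcal N(0,\delta I_m)$ makes $\mu$ regular and increases $\rho$ by at most $\delta$. As $\delta\to0$, the convolutions converge to $\mu$ in total variation and their values of $S$ converge to $S(\mu)$. Since $f$ is bounded, we may assume that $\mu$ is regular.

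Fix $m$ and $N$. Let $A$ be the smallest constant such that
\begin{align}
    \E_\nu f-\E_\mu f\leq A\sqrt{\rho S(\mu)\,(1+\KL{\nu}{\mu})} \label{eq:defA}
\end{align}
for all regular log-concave $\mu$ on $\R^m$ with $\LSI(\rho)$, all arrangement statistics $f$ with $N$ hyperplanes, and all $\nu$ with finite divergence. Below we take $\rho=1$ and write $K:=\KL{\nu}{\mu}$.

\emph{Step 1: $A$ is finite.} Under $\LSI(1)$ there is a coupling of $\xi\sim\mu$ and $Y\sim\nu$ with $\E|\xi-Y|^2\leq2K$. Let $P_i$ be the probability that their $i$-th bits differ. On that event $|\ell_i(\xi)|\leq|\xi-Y|$, because $|a_i|\leq1$. Hence $|\E_\mu\ell_i|\leq|\ell_i(\xi)-\E_\mu\ell_i|+|\xi-Y|$ there. As $\Var_\mu\ell_i\leq1$, Markov's inequality gives
\begin{align*}
    \|\ell_i\|_2P_i\leq1+|\E_\mu\ell_i|P_i\leq2+\sqrt{2K}.
\end{align*}
Since $\E_\nu f-\E_\mu f\leq\sum_ic_iP_i$, Cauchy--Schwarz shows $A\leq\sqrt{6N}$.

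\emph{Step 2: one localization step.} Here we assume only $\PI(1)$ for $\mu$. Let $Y\sim\nu$ and $\tilde Z:=Y+sG$ with $G$ independent of $Y$. Let $\nu_z$ be the conditional law of $Y$ given $\tilde Z=z$, and put $K(z):=\KL{\nu_z}{\mu_z}$. The chain rule for relative entropy reads
\begin{align}
    \KL{\operatorname{law}\tilde Z}{\operatorname{law}Z}+\E K(\tilde Z)=K. \label{eq:chain}
\end{align}
For arbitrary $z,z'$ take $B$ from Lemma \ref{lem:freeze}. Since $\mu_z$ is regular and satisfies $\LSI(s^2)$, we may apply \eqref{eq:defA} to $\mu_z$, $\nu_z$ and $f^B$. We obtain
\begin{align}
    \E_{\nu_z}f-\E_{z'}f
    &\leq2\sum_{i\in B}c_i+\left(\E_zf^B-\E_{z'}f^B\right)+\left(\E_{\nu_z}f^B-\E_zf^B\right)\notag\\
    &\leq\sqrt{S(\mu_{z'})}\left(C|z-z'|+2As\sqrt{1+K(z)}\right). \label{eq:key}
\end{align}

\emph{Step 3: $A$ is universal.} Assume $\LSI(1)$. Couple $\xi$ and $Y$ as in Step 1 and add the same independent noise $sG$ to both, so that $\E|\tilde Z-Z|^2\leq2K$. Evaluate \eqref{eq:key} at $(z,z')=(\tilde Z,Z)$ and take expectations. Cauchy--Schwarz, \eqref{eq:chain} and Lemma \ref{lem:contract} yield
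\begin{align*}
    \E_\nu f-\E_\mu f\leq Cs^{-2/3}(1+As)\sqrt{S(\mu)(1+K)}.
\end{align*}
By minimality, $A\leq Cs^{-2/3}+Cs^{1/3}A$. Choose a universal $s$ for which the coefficient of $A$ on the right is at most $1/2$. As $A$ is finite, we get $A\leq C$, independently of $m$ and $N$.

\emph{Step 4: the Poincar\'e case.} Assume $\PI(1)$ and take $s=1$. The closed set
\begin{align*}
    H:=\left\{z':S(\mu_{z'})\leq4\,\E S(\mu_Z),\quad\E_{z'}f\leq\E_\mu f+2\sd_\mu(f)\right\}
\end{align*}
satisfies $\P(Z\in H)\geq1/2$ by the inequalities of Markov and Chebyshev. In \eqref{eq:key}, let $z'$ be a point of $H$ nearest to $z$, and average over $z=\tilde Z$. Lemmas \ref{lem:var} and \ref{lem:contract} and Step 3 give
\begin{align*}
    \E_\nu f-\E_\mu f\leq C\sqrt{S(\mu)}\left(\E\operatorname{dist}(\tilde Z,H)+\sqrt{1+K}\right).
\end{align*}
The law of $Z$ satisfies $\PI(2)$, so $\E\exp(\operatorname{dist}(Z,H)/C)\leq C$. By \eqref{eq:dv} and \eqref{eq:chain}, $\E\operatorname{dist}(\tilde Z,H)\leq C(1+K)$. Thus
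\begin{align}
    \E_\nu f-\E_\mu f\leq C\sqrt{S(\mu)}\,(1+K). \label{eq:pi}
\end{align}

\emph{Step 5: tails.} Suppose that the event $\{f-\E_\mu f\geq t\sqrt{S(\mu)}\}$ has probability $p>0$. Let $\nu$ be $\mu$ conditioned on it, so that $K=\log(1/p)$. Then \eqref{eq:defA} gives $p\leq e^{1-t^2/C}$ under $\LSI(1)$, and \eqref{eq:pi} gives $p\leq e^{1-t/C}$ under $\PI(1)$. The same holds for $-f$. Since probabilities are at most one, enlarging $C$ reduces the resulting prefactor $2e$ to $2$.
\end{proof}

\subsection{From Arrangements to Monotone Bounded Differences}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
After centering, suppose that $X_i=a_i\T\xi$, where $\xi\sim\mu$ has a log-concave density and $\sum_ia_ia_i\T/d_i\preceq I_m$. By Lipschitz extension, $f(x)=h(g_1(x_1),\dots,g_n(x_n))$ for some $h:[0,1]^n\to\R$ with $|h(u)-h(u')|\leq\sum_ic_i|u_i-u_i'|$. Define $f_k$ by replacing $g_i$ with $k^{-1}\sum_{j=1}^k\ind{g_i\geq j/k}$. Then $f_k\to f$ uniformly.

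Each nonconstant indicator $\ind{g_i(X_i)\geq j/k}$ agrees almost surely with $\ind{\ell_{ij}(\xi)>0}$, where
\begin{align*}
    \ell_{ij}(x):=\frac{a_i\T x-t_{ij}}{\sqrt{kd_i}}
\end{align*}
for some $t_{ij}\in\R$. These functions satisfy $\sum_{i,j}\nabla\ell_{ij}\nabla\ell_{ij}\T\preceq I_m$ and $\E\ell_{ij}^2\geq\sigma_i^2/(kd_i)$. So $f_k(X)$ is an arrangement statistic of $\xi$ with constants $c_i/k$, and for every $k$,
\begin{align*}
    S(\mu)\leq\sum_{i=1}^nk\cdot\frac{c_i^2}{k^2}\cdot\frac{kd_i}{\sigma_i^2}=\sum_{i=1}^n\frac{d_ic_i^2}{\sigma_i^2}.
\end{align*}
Letting $k\to\infty$, Theorem \ref{thm:arr} holds for $f(X)$ with this sum in place of $S(\mu)$.

For (ii), let $\xi$ be $X$ written in an orthonormal basis of the span of its support. Then $\xi$ satisfies $\LSI(\rho)$, and $d_i=1$ is admissible. For (iii), standardize $X$, take $\xi$ isotropic and $d$ as in \eqref{eq:frame}. By Auxiliary Result \ref{aux:kls}, $\xi$ satisfies $\PI(C)$. Now take the infimum over $d$.
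\end{proof}

\section{Optimality}\label{sec:opt}

\subsection{Matching Lower Bounds}

The lower bounds are attained by signed threshold counts. So, up to a universal factor, no nonlinear quantized statistic has larger variance than the worst linear one.

\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
Standardize $X$ and write $\Psi=\Psi(R,c)$. The upper bounds follow by integrating (iii) and by letting $\lambda\to0$ in \eqref{eq:mgf}. By Auxiliary Result \ref{aux:nesterov} there is $b\in\R^n$ with $|b_i|=c_i$ and $b\T Rb\geq2\Psi/\pi$. The functions $f_u(x):=\sum_ib_i\ind{x_i>u}$ have monotone bounded differences $c$.

In the Gaussian case, Sheppard's formula gives
\begin{align*}
    \Var f_0(X)=\frac1{2\pi}\sum_{i,j}b_ib_j\arcsin R_{ij}\geq\frac{b\T Rb}{2\pi}\geq\frac{\Psi}{\pi^2}.
\end{align*}
The first inequality holds because $\arcsin$ has nonnegative Taylor coefficients and entrywise powers of $R$ are positive semidefinite.

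In general, let $X_i=a_i\T\xi$ with $\xi$ isotropic and satisfying $\PI(\rho)$, where $\rho\leq C$. Let $g$ be the projection of $\R$ onto $[-u_1,u_1]$ with $u_1:=4\sqrt\rho$. For $d$ as in \eqref{eq:frame}, the inequalities of Poincar\'e and Chebyshev give
\begin{align*}
    \Var\sum_ib_i(X_i-g(X_i))\leq\rho\,\E\Big|\sum_ib_i\ind{|X_i|>u_1}a_i\Big|^2\leq\rho\sum_id_ic_i^2\,\P(|X_i|>u_1)\leq\frac1{16}\sum_id_ic_i^2.
\end{align*}
Taking the infimum over $d$, we find $\sd(\sum_ib_ig(X_i))\geq(\sqrt{2/\pi}-1/4)\sqrt\Psi\geq\sqrt\Psi/2$. Up to an additive constant, $\sum_ib_ig(X_i)$ equals $\int_{-u_1}^{u_1}f_u(X)\,du$. By Minkowski's inequality, $\sup_u\Var f_u(X)\geq\Psi/(256\rho)$.
\end{proof}

\subsection{Limits of the Theorem}

\begin{example}[Bounded differences alone do not suffice]\label{ex:trig}
Let $n=4k+2$. Let $E\subset\R^n$ consist of the values of real trigonometric polynomials of degree at most $k$ at $n$ equally spaced points of the circle. Then $\dim E=n/2$. By shift invariance, the orthogonal projection $\Pi$ onto $E$ has diagonal entries $1/2$. So $X\sim\mathcal N(0,2\Pi)$ has $R=2\Pi$ and $\opnorm{R}=2$.

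A nonzero trigonometric polynomial of degree at most $k$ has at most $2k$ zeros. Hence distinct points of $E$ differ in more than $n/2$ coordinates. The function
\begin{align*}
    f(x):=\min\left\{n/2,\ d_H(x,E\cap\{y_1\geq0\})\right\}
\end{align*}
has bounded differences with all $c_i=1$, and $f(X)=\frac n2\ind{X_1<0}$. Its variance is $n^2/16$. With monotone bounded differences the variance would be at most $n/2$.
\end{example}

\begin{example}[Exponential tails cannot be improved]
Let $X_i=G_i+U/\sqrt n$, with $G\sim\gamma_n$ and an independent standard exponential $U$. This vector is log-concave with $\opnorm{R}\leq2$. The count $f(X)=\sum_i\ind{X_i>0}$ has mean at most $n/2+\sqrt n$. Suppose that $3(t+2)\leq\sqrt n$. Given any value $U\geq3(t+2)$, the count is binomial with mean at least $n/2+(t+2)\sqrt n$ and variance at most $n/4$. Therefore
\begin{align*}
    \P\left(f(X)-\E f(X)\geq t\sqrt n\right)\geq\tfrac34e^{-3(t+2)}.
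\end{align*}
\end{example}

\section{Applications}\label{sec:app}

We give three settings in which a condition number or a smoothness constant can be infinite.

\subsection{Sign-Quantized Linear Maps}

Simone Bombari's question on the sub-Gaussianity of $\sign(W\xi)$ motivated both \citet{roth} and \citet{zv}. Square random matrices $W$ are badly conditioned, and Zou and Vershynin deal with this by splitting the rows into two blocks. That step uses the linearity of the statistic. The following bound holds for nonlinear statistics, non-Gaussian inputs and matrices of any shape.

\begin{corollary}[Concentration of Activation Patterns]
Let $\xi\in\R^m$ be isotropic, log-concave and satisfy $\LSI(\rho)$. Let $W\in\R^{n\times m}$ have nonzero rows $w_i$, let $b\in\R^n$, and set $Y:=\sign(W\xi-b)$. If $h:\{\pm1\}^n\to\R$ has bounded differences $c$, then for all $t>0$,
\begin{align*}
    \P\left(|h(Y)-\E h(Y)|\geq t\right)\leq2\exp\left(-\frac{t^2\min_i|w_i|^2}{C\rho\opnorm{W}^2|c|^2}\right).
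\end{align*}
\end{corollary}

\begin{remark}
If $W$ has independent standard Gaussian entries and $n/m$ is bounded, then $\opnorm{W}^2/\min_i|w_i|^2$ is bounded with high probability. This includes $n>m$, where $W\xi$ is singular.
\end{remark}

\begin{proof}
Apply Theorem \ref{thm:arr} to $\ell_i(x)=(w_i\T x-b_i)/\opnorm{W}$, for which $\E\ell_i^2\geq|w_i|^2/\opnorm{W}^2$.
\end{proof}

\subsection{Orthants of a Convex Body}

A convex body induces a measure on the discrete cube by weighting each orthant with its share of the volume. In isotropic position, and in any orthonormal basis, this measure concentrates at the same scale as the uniform one.

\begin{corollary}[Hamming Concentration of Orthants]
Let $X\in\R^n$ be isotropic and log-concave. If $\mathcal A\subseteq\{\pm1\}^n$ satisfies $\P(\sign(X)\in\mathcal A)\geq1/2$, then for all $t>0$,
\begin{align*}
    \P\left(d_H(\sign(X),\mathcal A)\geq t\sqrt n\right)\leq2e^{-t/C}.
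\end{align*}
\end{corollary}

\begin{proof}
The distance to $\mathcal A$ has constants $c_i=1$, and $\Psi(I_n,c)=n$. It vanishes with probability at least $1/2$ and has variance at most $Cn$, so its mean is at most $C\sqrt n$. Apply Theorem \ref{thm:main}(iii) and enlarge $C$.
\end{proof}

\subsection{Sparse Erd\H{o}s--R\'enyi Graphs under Dependence}

Following \citet{roth}, let $X$ be a Gaussian vector indexed by the $N=\binom n2$ pairs of vertices, and let $\mathcal G$ be the graph whose edges are the pairs $e$ with $X_e\geq0$. The second inequality of Theorem \ref{thm:cross} gives a bound that also adapts to sparsity.

\begin{corollary}[Bernstein Inequality for Dependent Graphs]
Suppose that every edge has probability $p\in(0,1)$. Let $h$ be a graph statistic that changes by at most one when an edge is added or removed, such as the maximum cut or the matching number. Then for all $t>0$,
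\begin{align*}
    \P\left(|h(\mathcal G)-\E h(\mathcal G)|\geq t\right)\leq2\exp\left(-\frac{t^2}{2\opnorm{R}(Np+t/3)}\right).
\end{align*}
\end{corollary}

\begin{remark}
For example, let $n\geq4$, condition independent standard Gaussian edge weights to sum to zero at each vertex, and shift them to have edge probability $p$. The covariance is then singular, while $\opnorm{R}=N/(N-n)=(n-1)/(n-3)$. For $p$ of order $1/n$, the maximum cut has fluctuations $O(\sqrt n)$.
\end{remark}

\begin{proof}
Write $h(\mathcal G)=F(\xi)$ with $\xi\sim\gamma_m$ and let $\kappa:=\opnorm{R}$. Use Theorem \ref{thm:cross} with $d_i=\kappa$ and $\theta=\lambda\kappa$. Summing over the edges gives
\begin{align*}
    \lambda(\E_\nu F-\E F)\leq\KL{\nu}{\gamma_m}+\frac{Np}{\kappa}\left(e^{\lambda\kappa}-1-\lambda\kappa\right).
\end{align*}
As in \eqref{eq:mgf}, the last term bounds $\log\E e^{\lambda(F-\E F)}$. For $\lambda\kappa<3$ it is at most $\lambda^2\kappa Np/(2-2\lambda\kappa/3)$. Apply the Chernoff bound with $\lambda=t/(\kappa(Np+t/3))$ to $F$ and $-F$.
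\end{proof}

\section{Conclusion}\label{sec:conc}

The question of \citet{roth} has two different answers, depending on the statistic. A general function with bounded differences can exploit linear relations between coordinates, as in Example \ref{ex:trig}, so its concentration is not controlled by the largest eigenvalue of $R$. A quantized statistic of a log-concave vector cannot do so. Its worst-case variance is $\Psi(R,c)$ up to universal factors, and neither a lower bound on the eigenvalues nor smoothness of the density is needed. Since Definition \ref{def:mbd} is preserved by monotone transformations of the coordinates, the upper bounds extend to Gaussian and log-concave copula models, with $R$ the latent correlation matrix.

Two problems remain open. One is to describe, for a given Gaussian measure, the optimal constant in \eqref{eq:mcd} over all functions with bounded differences. The other is to find the sharp constant in Theorem \ref{thm:main}(ii) for strongly log-concave measures.

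\section{Appendix}

\subsection{Comparison with Earlier Constants}

Let $\Sigma\succ0$. The definition of $\kappa^\star$ and the inequality $\Sigma_{ii}(\Sigma^{-1})_{ii}\geq1$ give
\begin{align*}
    \Sigma\preceq\kappa^\star(\Sigma)\diag(\Sigma^{-1})^{-1}\preceq\kappa^\star(\Sigma)\diag(\Sigma).
\end{align*}
Hence $\opnorm{R}\leq\kappa^\star(\Sigma)$. The gap is unbounded already for $n=2$. With correlation $\theta\in[0,1)$ we have $\opnorm{R}=1+\theta$ and $\kappa^\star=1/(1-\theta)$.

For log-concave $X$, the maximum $M_i$ of the $i$-th marginal density is comparable to $1/\sigma_i$ by Auxiliary Result \ref{aux:oned}. The variance proxy in Theorem \ref{thm:main}(ii) is thus of order $\rho\sum_iM_i^2c_i^2$. Note that this involves the individual marginal densities, whereas \citet{bg} only bound their average. If $X$ is $\alpha$-strongly log-concave and $\beta$-log-smooth, the Cram\'er--Rao inequality gives $\sigma_i^2\geq1/\beta$. The proxy is then at most $C(\beta/\alpha)|c|^2$.

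\subsection{Auxiliary Results}

We use the standard entropy inequality
\begin{align}
    \E_\nu g\leq\KL{\nu}{\mu}+\log\E_\mu e^g \label{eq:dv}
\end{align}
and the following results from the literature.

\begin{auxiliary}[Brenier Map; \citealp{brenier,cf}]\label{aux:brenier}
Let $\mu,\nu$ have smooth positive densities on $\R^m$ and finite second moments. There is a convex function whose gradient $T$ satisfies $T_\#\mu=\nu$ and is a $C^1$ diffeomorphism of $\R^m$.
\end{auxiliary}

\begin{auxiliary}[Log-Concave Densities on the Line; see \citealp{lv}]\label{aux:oned}
A log-concave density $q$ on $\R$ with median $0$ and variance $1$ satisfies $q(0)\geq1/C$ and $q(x)\leq Ce^{-|x|/C}$.
\end{auxiliary}

\begin{auxiliary}[Needle Decomposition; \citealp{klartag17}, Theorems 1.2 and 1.5]\label{aux:needle}
Let $\mu$ be regular and log-concave, and let $g$ be bounded and measurable with $\E_\mu g=0$. There are a $1$-Lipschitz function $\varphi$ and a decomposition $\mu=\int\mu_I\,d\pi(I)$ into probability measures such that for $\pi$-almost every $I$ the following holds. The set $I$ is a point or an interval in a line, $\mu_I$ is log-concave on $I$, $\E_{\mu_I}g=0$, and $|\varphi(x)-\varphi(y)|=|x-y|$ for all $x,y\in I$.
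\end{auxiliary}

\begin{auxiliary}[Functional Inequalities; \citealp{ov,cfm,bgl}]\label{aux:functional}
\leavevmode
\begin{enumerate}
    \item[(a)] An $\alpha$-strongly log-concave measure satisfies $\LSI(1/\alpha)$. If $\mu$ satisfies $\LSI(\rho)$, then it satisfies $\PI(\rho)$ and $W_2(\mu,\nu)^2\leq2\rho\KL{\nu}{\mu}$ for all $\nu$.
    \item[(b)] Poincar\'e and log-Sobolev constants are subadditive under convolution.
    \item[(c)] Under $\PI(\rho)$, every $1$-Lipschitz $g$ with median zero satisfies $\E e^{|g|/(C\sqrt\rho)}\leq C$.
    \item[(d)] Let $\mu=e^{-V}dx$ be regular and log-concave, and $L=\Delta-\nabla V\cdot\nabla$. Then $L(C_c^\infty)$ is dense in the centered functions of $L^2(\mu)$. Every $u\in C_c^\infty$ satisfies $\E\|\nabla^2u\|_F^2\leq\E(Lu)^2$ and, under $\PI(\rho)$, also $\E|\nabla u|^2\leq\rho\,\E(Lu)^2$.
\end{enumerate}
\end{auxiliary}

\begin{auxiliary}[KLS; \citealp{bkl}, Theorem 1.1]\label{aux:kls}
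Every isotropic log-concave measure satisfies $\PI(C)$.
\end{auxiliary}

\begin{auxiliary}[The $\pi/2$ Theorem; \citealp{nesterov}]\label{aux:nesterov}
For $Q\succeq0$,
\begin{align*}
    \max_{\epsilon\in\{\pm1\}^n}\epsilon\T Q\epsilon\geq\frac2\pi\max\{\tr(QY):Y\succeq0,\ Y_{ii}=1\text{ for all }i\}.
\end{align*}
For $Q=\diag(c)R\diag(c)$, the maximum on the right equals $\Psi(R,c)$ by semidefinite duality.
\end{auxiliary}

\end{document}
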